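# EXACT CONSTANTS AND EFFICIENCY FOR POINTWISE ESTIMATION WHEN THE RISK IS AVERAGED OVER SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

> A linear functional is estimated over an ellipsoid in white noise, and the mean squared error has rate $n^{-\gamma}$, $0<\gamma<1$. The error is divided by this rate and averaged over a long range of $\log n$, with the unknown function held fixed. The minimax value over all estimators is found asymptotically in closed form, and linear estimators attain it. When the problem renormalizes exactly, the averaged error distribution satisfies a convolution theorem at almost every function under a least favorable Gaussian law. The exact constant for the averaged risk is also found for estimating, at a point, a density with $\int f'^2\le M$.

*AMS subject classifications.* Primary 62G20; secondary 62C20, 62G07.

*Key words and phrases.* Nonparametric functional estimation, renormalization, exact minimax constant, convolution theorem, superefficiency, density estimation.

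## 1. Introduction.

This paper gives a theory of asymptotic efficiency for pointwise estimation, in which the risk at a fixed function is averaged over sample sizes. We treat density estimation and the white noise model

$$dY_t=f(t)\,dt+n^{-1/2}\,dW_t,\qquad t\in D. \tag{1}$$

Low (1992) showed that many pointwise problems under (1) renormalize: rescaling $f$ carries the problem at one value of $n$ exactly into the problem at any other. He also showed that local density experiments converge to (1). This gives rates of convergence [see also Donoho and Low (1992)] and lower bounds of Hájek–Le Cam type.

The bound, however, is the minimax risk of an infinite-dimensional problem, and its value is not known. Under squared error the best linear estimator comes within 25% of it [Ibragimov and Khas'minskii (1984), Donoho and Liu (1991)], but can be improved [Sacks and Strawderman (1982)]. So the theorem of Pinsker (1980) for integrated loss has no direct counterpart at a point. Nor can one simply fix $f$ and let $n\to\infty$, because every parameter point can then be a point of superefficiency [Brown, Low and Zhao (1997)].

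The rescaling moves the least favorable function with $n$. We instead hold $f$ fixed and average the normalized risk against $dn/n$, the invariant measure of the rescaling group. This problem can be solved. For the class in Low's Example 3, as $N\to\infty$,

$$\inf_{\delta}\ \sup_{\int f'^2\le M}\ \int_1^N n^{-1/2}\,E_f^n\big(\delta_n-f(0)\big)^2\,dn\ \sim\ \Big(\frac{\pi}{2}\,M\log N\Big)^{1/2}. \tag{2}$$

The infimum is over all estimators, and a kernel estimator attains it asymptotically. With the supremum inside the integral, the order would be $\log N$.

Theorem 1 gives the corresponding formula for every linear functional on every ellipsoid whose linear minimax risk is asymptotic to a multiple of $n^{-\gamma}$, $0<\gamma<1$. Theorem 2 concerns problems which renormalize exactly. For the averaged error distribution it gives analogues of the convolution theorem of Hájek (1970) and of the theorem of Le Cam (1953) on superefficiency, and it shows that efficient estimators are asymptotically linear. Theorem 3 finds the analogue of (2) for the density estimation problem of Wahba (1975), which is Low's Example 5.

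Earlier exact constants at a point concern other regimes, such as adaptive estimation with its logarithmic penalty [Lepski and Spokoiny (1997), Tsybakov (1998)] and dimension tending to infinity [Young (2026)]. Cai and Low (2005) study superefficiency by averaging the risk over space. Barron and Hengartner (1998) study it through cumulative Kullback–Leibler risk. Logarithmic averages are familiar from the almost sure central limit theorem [Lacey and Philipp (1990)].

Our lower bound uses Pinsker's idea of a Gaussian prior which nearly lives on the ellipsoid, together with the van Trees inequality, as in Belitser and Levit (1995). The optimal kernel comes from an $L_2$–$L_\infty$ version of the three lines problem. Carvalho Corso and Ried (2024) solved that extremal problem in connection with eigenvalue bounds for Schrödinger operators; see also Carvalho Corso (2024). We derive the form of it that we need.

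We do not evaluate the minimax constant at a single sample size. Our estimators use the exponent, the radius of the class and, in Theorems 1 and 3, the length of the range of sample sizes.

## 2. The white noise model.

In (1), let $n$ be any positive real number and let $L_2(D)$ be separable. Let $J$ be a nonnegative self-adjoint operator on $L_2(D)$, and put

$$\mathcal E(f)=\|J^{1/2}f\|^2,\qquad \mathbf F(M)=\{f\in L_2(D):\mathcal E(f)\le M\}.$$

We estimate a linear functional $T$ which satisfies $(Tf)^2\le C\{\|f\|^2+\mathcal E(f)\}$ for some $C$. Write $\Lambda(n,M)$ for the minimax mean squared error over $\mathbf F(M)$ among linear estimators.

LEMMA 1. *There are a measure $\nu$ on $[0,\infty)$, a closed subspace $H$ reducing $J$, and an isometry of $H$ onto $L_2(\nu)$ under which $J$ is multiplication by the variable $a$. If $g$ is the image of the projection of $f$ on $H$, then $Tf=\int g\,d\nu$. Moreover,*

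$$\Lambda(n,M)=\int\frac{M}{nM+a}\,\nu(da). \tag{3}$$

The identification of the linear minimax rule behind (3) is classical; see Li (1982).

ASSUMPTION A. For some $\lambda>0$ and $0<\gamma<1$, we have $\Lambda(n,1)\sim\lambda n^{-\gamma}$ as $n\to\infty$. If equality holds for all $n>0$, we say that the problem *renormalizes exactly*.

Throughout, we write

$$\theta=1-\gamma,\qquad c=\frac{\sin\pi\theta}{\pi},\qquad \nu_0(da)=c\,a^{-\gamma}\,da .$$

By (3) and Karamata's theorem for Stieltjes transforms [Bingham, Goldie and Teugels (1987), Theorem 1.7.4], Assumption A is equivalent to

$$\nu[0,a]\sim\lambda\nu_0[0,a]=\lambda c\,a^\theta/\theta,\qquad a\to\infty. \tag{4}$$

Exact renormalization means that $\nu=\lambda\nu_0$. In that case put $x=\log a$ and $G(x)=(\lambda c)^{1/2}e^{(1+\theta)x/2}g(e^x)$. For $f\in H$ the problem becomes

$$dY(x)=e^{-x/2}G(x)\,dx+n^{-1/2}dW(x),\qquad Tf=(\lambda c)^{1/2}\!\int e^{-\gamma x/2}G(x)\,dx,\qquad \mathcal E(f)=\int G^2, \tag{5}$$

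with $x\in R$. In these coordinates Low's rescaling is translation of $G$.

Let $\delta=(\delta_n)$ be a family of estimators, jointly measurable in $n$ and the data. Define

$$R(N,L,M)=\inf_\delta\sup_{f\in\mathbf F(M)}\ \frac1L\int_N^{Ne^L}n^\gamma E_f^n(\delta_n-Tf)^2\,\frac{dn}{n}.$$

For $L=0$, let $R(N,0,M)$ be $N^\gamma$ times the ordinary minimax risk at $n=N$. The answer will be given in terms of

$$C_\theta=\frac{\pi}{\theta\sin\pi\theta}\exp\Big\{\frac2\theta\int_0^\theta\log(2\sin\pi u)\,du\Big\},\qquad v(m)=\lambda\,(C_\theta\, m)^\theta .$$

In particular $C_{1/2}=2\pi$. Put $Q=C_\theta^{\,\theta}/c$.

LEMMA 2. *There is a bounded continuous real function $K$ such that*

$$\int K(x)^2e^{\theta x}\,dx=\gamma Q, \tag{6}$$

*and such that, whenever $G$ and $e^{-x/2}G$ are square integrable, the function*

$$BG(\tau)=\int\{1-K(x-\tau)\}\,e^{-\gamma(x-\tau)/2}\,G(x)\,dx$$

*satisfies*

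$$\int (BG)^2\le\theta Q\int G^2. \tag{7}$$

The function $K$ is constructed in Section 4. For $m>0$ define, in the model (5),

$$\delta_n^m=(\lambda c)^{1/2}\int K(x-\log mn)\,e^{\theta x/2}\,dY(x).$$

Its bias is $b_n(f)=-(\lambda c)^{1/2}(mn)^{-\gamma/2}BG(\log mn)$. Hence Lemma 2 gives

$$n^\gamma\operatorname{var}\delta_n^m=\gamma\,v(m),\qquad \int_0^\infty n^\gamma b_n(f)^2\,\frac{dn}n\le\theta\,v(m)\,\frac{\mathcal E(f)}{m}. \tag{8}$$

THEOREM 1. *Suppose that Assumption A holds, and fix $M>0$.*

(i) *As $L\to\infty$, uniformly in $N\ge1$,*

$$R(N,L,M)=\lambda\Big(\frac{C_\theta M}{L}\Big)^{\theta}(1+o(1)).$$

*The same is true if only linear estimators are allowed.*

(ii) *If the problem renormalizes exactly, the averaged risk of $\delta^{M/L}$ over $\mathbf F(M)$ is at most $\lambda(C_\theta M/L)^\theta$ for all $N>0$ and $L>0$.*

(iii) *For each $L\ge0$ there is a number $\rho_\theta(L)$, depending only on $\theta$ and $L$, such that $R(N,L,M)\to\lambda M^\theta\rho_\theta(L)$ as $N\to\infty$.*

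REMARK. Part (iii) with $L=0$ concerns the ordinary minimax risk. It says that the ratio of the minimax risk to the linear minimax risk converges, and that the limit is the same for all ellipsoids and functionals with the same exponent. Part (i) says that the advantage of nonlinear estimators disappears when one function must serve for a long range of sample sizes. The energy is then spread over many scales, so a Gaussian prior can concentrate on the ellipsoid.

We now keep both the estimator and the function fixed as the range grows. Suppose that the problem renormalizes exactly. For $f\in L_2(D)$ define the energy per unit of logarithmic scale by

$$\mathcal P(f)=\limsup_{a\to\infty}\frac{\mathcal E\big(1_{[0,a]}(J)f\big)}{\log a}.$$

When $\mathcal P(f)<\infty$, the integral for $Tf$ in (5) converges absolutely, and we take it as the definition of $Tf$.

Let $G_0$ be the centered stationary Gaussian process with covariance

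$$r(x)=\frac{\sinh(\theta x/2)}{\theta\sinh(x/2)}. \tag{9}$$

Let $\Pi_m$ be the law of the function $f\in H$ with $G=m^{1/2}G_01_{(0,\infty)}$. Finally, let $\bar P_f^L$ be the law of $(n,Y)$ when $\log n$ is uniform on $[0,L]$ and $Y$ follows (1). Write $\bar E_f^L$ for the corresponding expectation.

THEOREM 2. *Suppose that the problem renormalizes exactly, and fix $m>0$.*

(i) *For every $f$ with $\mathcal P(f)\le m$, the family $\delta=\delta^m$ satisfies*

$$\limsup_{L\to\infty}\bar E_f^L\,n^\gamma(\delta_n-Tf)^2\le v(m). \tag{10}$$

(ii) *We have $\mathcal P(f)=m$ for $\Pi_m$-almost every $f$. For any family $\delta$ there is a set of $\Pi_m$-probability one on which the following holds. Every weak limit point on $[-\infty,\infty]$, as $L\to\infty$, of the law of $n^{\gamma/2}(\delta_n-Tf)$ under $\bar P_f^L$ has the form*

$$N(0,v(m))*\Gamma$$

*for some probability measure $\Gamma$.*

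(iii) *If $f$ is in this set and $\delta$ satisfies (10) at $f$, then under $\bar P_f^L$*

$$n^{\gamma/2}(\delta_n-\delta_n^m)\to0\ \text{ in probability},\qquad n^{\gamma/2}(\delta_n-Tf)\to N(0,v(m))\ \text{ in law}.$$

COROLLARY. *Under the conditions of Theorem 2, let $l(y)$ be a nonnegative, lower semicontinuous, nondecreasing function of $|y|$, and let $Z$ be standard normal. For every $\delta$ and $\Pi_m$-almost every $f$,*

$$\liminf_{L\to\infty}\bar E_f^L\,l\big(n^{\gamma/2}(\delta_n-Tf)\big)\ge E\,l\big(v(m)^{1/2}Z\big).$$

*In particular, $v(m)$ is the minimax value of the left side of (10) over $\{f:\mathcal P(f)\le m\}$.*

The corollary follows from Theorem 2, the portmanteau theorem and Anderson's lemma.

APPLICATIONS. To apply Theorem 1 it is enough to read $\theta$ and $\lambda$ from (4).

EXAMPLE 1. Let $D=R$, $\mathcal E(f)=\int(f^{(k)})^2$ and $Tf=f^{(j)}(0)$, where $k>j+\frac12$. The Fourier transform gives $\nu[0,a]=a^{(2j+1)/2k}/\{\pi(2j+1)\}$. The problem renormalizes exactly, with

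$$\theta=\frac{2j+1}{2k},\qquad\lambda=\frac1{2k\sin\pi\theta}.$$

The estimator $\delta_n^m$ is a kernel estimator. It filters the data by $K(\log(|\xi|^{2k}/mn))$ at frequency $\xi$ and takes the $j$th derivative at 0. The quantity $\mathcal P(f)$ is finite on the Nikol'skii space $B^k_{2,\infty}$, so Theorem 2 covers functions with a cusp such as $|t|^{k-1/2}$.

For $k=1$ and $j=0$ we have $\theta=\lambda=\frac12$ and $v(m)=(\pi m/2)^{1/2}$, which gives (2).

EXAMPLE 2. Let $D$ be a compact Riemannian manifold of dimension $d$ without boundary. Take $J=(-\Delta)^k$ with $k>d/2$, and $Tf=f(t_0)$. Then $\nu[0,a]$ is the spectral function of $J$ at $(t_0,t_0)$. By Hörmander (1968) it is asymptotic to $(2\pi)^{-d}V_d\,a^{d/2k}$, where $V_d$ is the volume of the unit ball. Theorem 1 applies with $\theta=d/2k$ and $\lambda=(2\pi)^{-d}V_d\,\theta/c$.

EXAMPLE 3. Let $f=\varphi*u$ on $R$, where $\hat\varphi$ is even, positive and continuous, and $\hat\varphi(\xi)\sim|\xi|^{-\beta}$ with $\beta>0$. We estimate $u(0)$ subject to $\int(u^{(k)})^2\le M$, where $k>\frac12$. Here $J$ multiplies $\hat f$ by $|\xi|^{2k}/\hat\varphi(\xi)^2$. Theorem 1 applies with

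$$\theta=\frac{2\beta+1}{2k+2\beta},\qquad\lambda=\frac1{(2k+2\beta)\sin\pi\theta}.$$

## 3. Density estimation.

Let $X_1,X_2,\dots$ be i.i.d. with density $f$. Let $\mathbf D(M)$ be the class of absolutely continuous densities on $R$ with $\int f'^2\le M$. In this section $n$ is an integer and $\delta_n$ is a function of $X_1,\dots,X_n$.

THEOREM 3. *For each $M>0$, as $N\to\infty$,*

$$\inf_{\delta_1,\dots,\delta_N}\ \sup_{f\in\mathbf D(M)}\ \sum_{n=1}^Nn^{-1/2}E_f\big(\delta_n-f(0)\big)^2\ \sim\ \Big(\frac{3^{5/3}\pi}{32}\Big)^{1/2}M^{2/3}(\log N)^{1/2}.$$

The local noise level is now $f(0)/n$, and making $f(0)$ large uses up part of $M$. The least favorable balance is reached at

$$f_0(t)=a_0\big(1-\tfrac23a_0|t|\big)_+^2,\qquad a_0=(9M/64)^{1/3}.$$

This density has $\int f_0'^2=M/4$, which leaves $M_0=3M/4$ for perturbations. The right side in Theorem 3 equals $(\pi a_0M_0\log N/2)^{1/2}$.

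An estimator attaining the bound is obtained from the kernel of Example 1. Put $L=\log N$ and $m=M_0/L$. Let $\kappa_s\in L_2(R)$ have Fourier transform $K(\log(a_0\xi^2/ms))$, where $K$ corresponds to $\theta=\frac12$. Define

$$\hat\delta_s=a_0+\frac1n\sum_{i=1}^n\kappa_s(X_i)-\int\kappa_sf_0\quad(n-1<s\le n),\qquad\delta_n=\int_{n-1}^n\hat\delta_s\,ds. \tag{11}$$

## 4. Proofs.

PROOF OF LEMMA 1. By the Riesz theorem, $Tf=\langle(1+J)^{1/2}f,e\rangle$ for some $e\in L_2(D)$. Let $H$ be the cyclic subspace of $J$ generated by $e$, and let $\nu$ be $(1+a)$ times the spectral measure of $e$. The map $g\mapsto[(1+a)^{1/2}g](J)\,e$ is an isometry of $L_2(\nu)$ onto $H$. It has the stated properties, and $T$ vanishes on $H^\perp$.

Projection on $H$ preserves $Tf$ and does not increase $\mathcal E(f)$. For $f\in H$, the component of $Y$ in $H^\perp$ is independent noise. So all our minimax problems may be restricted to $H$.

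A linear estimator with weight function $\kappa\in L_2(\nu)$ has maximum risk

$$n^{-1}\int\kappa^2\,d\nu+M\int(1-\kappa)^2a^{-1}\,d\nu .$$

Pointwise minimization gives $\kappa=nM/(nM+a)$ and (3). □

PROOF OF LEMMA 2. Let $S$ be the strip $-\gamma/2<\operatorname{Re}z<\theta/2$, and put

$$p_\alpha(\omega)=\frac{\sin\pi\alpha}{\cosh2\pi\omega+\cos\pi\alpha},\qquad\text{so that}\quad\int p_\alpha=\alpha .$$

The harmonic measure $\mu$ of $S$ at the point 0 is $p_\gamma(\omega)\,d\omega$ on the right edge $\theta/2+i\omega$ and $p_\theta(\omega)\,d\omega$ on the left edge $-\gamma/2+i\omega$.

The substitution $e^{2\pi\omega}=\sin\pi u/\sin\pi(\gamma-u)$, $0<u<\gamma$, gives $du=p_\gamma\,d\omega$ and

$$2\pi p_\gamma=c^{-1}\,(2\sin\pi u)\,(2\sin\pi(\gamma-u)).$$

Since $\int_0^1\log(2\sin\pi u)\,du=0$, it follows that

$$\int p_\gamma\log(2\pi p_\gamma)\,d\omega=-\gamma\log c-2\int_0^\theta\log(2\sin\pi u)\,du. \tag{12}$$

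Let $U$ be the Poisson integral in $S$ of the boundary values

$$\tfrac12\log(2\pi Qp_\gamma)\ \text{ on the right edge},\qquad\tfrac12\log(\theta Q)\ \text{ on the left edge}.$$

These values are continuous and grow at most linearly, so $U$ is continuous up to the edges. By (12) and the definition of $Q$, we have $U(0)=-\log c$. Let $\Psi$ be holomorphic in $S$ with $|\Psi|=e^U$ and $\Psi(0)=1/c$. Since the boundary values are even, $\Psi(\bar z)=\overline{\Psi(z)}$.

At the point $s+i\omega$ the Poisson kernel of the right edge has mass $y=2s+\gamma$ and is symmetric about $\omega$. The boundary values on that edge are at most $C-\pi|\omega|$. Therefore

$$U(s+i\omega)\le\tfrac12(1-y)\log(\theta Q)+y\,(C-\pi|\omega|). \tag{13}$$

Next put $w(z)=\sin\pi z/\sin\pi(\theta-z)$. This function is holomorphic and bounded on the closed strip. Its only zero there is $z=0$, with $w'(0)=1/c$. Also

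$$|w(s+i\omega)|^2=\frac{\sin^2\pi s+\sinh^2\pi\omega}{\sin^2\pi(\theta-s)+\sinh^2\pi\omega},$$

so $|w|\to1$ uniformly in $\omega$ as $s$ tends to either edge.

Thus $\Phi=\Psi/w$ has a single pole in $S$, at 0, with residue 1. By (13), $\Phi$ decays exponentially as $|\omega|\to\infty$, uniformly for $s$ bounded away from the left edge. Define

$$K(x)=\frac1{2\pi}\int\Phi(s+i\omega)\,e^{-(s+i\omega)x}\,d\omega,\qquad0<s<\theta/2.$$

By Cauchy's theorem this does not depend on $s$, and for $-\gamma/2<s<0$ the same integral equals $K(x)-1$. The two formulas show that $K$ is real, continuous and bounded.

For $0<s<\theta/2$, Plancherel's theorem gives

$$\int K^2e^{2sx}\,dx=\frac1{2\pi}\int|\Phi(s+i\omega)|^2\,d\omega .$$

As $s\uparrow\theta/2$, the left side tends to the integral in (6), and the right side tends to $Q\int p_\gamma=\gamma Q$. This proves (6).

For $-\gamma/2<s<0$, convolution with $(1-K)e^{sx}$ has norm $\sup_\omega|\Phi(s+i\omega)|$ on $L_2(R)$. By (13), the upper limit of this norm as $s\downarrow-\gamma/2$ is at most $(\theta Q)^{1/2}$. Fatou's lemma gives (7) for compactly supported $G$. For general $G$ as in the lemma, $e^{-\gamma x/2}G$ is integrable, so truncation and a second use of Fatou's lemma give (7). □

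The lower bounds rest on two more lemmas, both stated for the model (5).

Apply the Poisson formula at 0 to $e^{xz}$ and to $e^{-xz}$, and solve the two resulting equations. This gives

$$\int e^{i\omega x}p_\theta(\omega)\,d\omega=\frac{\sinh(\theta x/2)}{\sinh(x/2)}.$$

So (9) is a covariance, and $G_0$ has spectral measure $\theta^{-1}p_\theta(\omega)\,d\omega$.

LEMMA 3. *Let $I=(x_0,x_1)$ with $-\infty<x_0<x_1\le\infty$. Under the prior $G=m^{1/2}G_01_I$, let $V_n$ be the posterior variance of $Tf$, and put $\tau=\log mn$. Then*

$$\Big(\frac{n^\gamma V_n}{v(m)}\Big)^{1/2}\ge1-C\big\{e^{-\theta(\tau-x_0)/2}+e^{-\gamma(x_1-\tau)/2}\big\},$$

*where $C$ depends only on $\theta$.*

PROOF. The prior is Gaussian. Hence $V_n$ is the infimum of the Bayes risks of the estimators

$$(\lambda c)^{1/2}\int_Ik(x-\tau)\,e^{\theta x/2}\,dY(x),$$

with $k$ bounded and compactly supported. By stationarity, $n^\gamma$ times such a risk equals $\lambda cm^\theta q(I-\tau)$, where

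$$q(A)=\int_Ak^2e^{\theta x}\,dx+\operatorname{var}\int_A(1-k)\,e^{-\gamma x/2}G_0(x)\,dx .$$

Redefine $k$ to be 1 to the left of $I-\tau$ and 0 to the right of it. The triangle inequality gives

$$q(R)^{1/2}\le q(I-\tau)^{1/2}+\theta^{-1/2}e^{-\theta(\tau-x_0)/2}+(2/\gamma)\,e^{-\gamma(x_1-\tau)/2}.$$

Since $v(m)=\lambda cm^\theta Q$, it remains to show that $q(R)\ge Q$.

Put

$$F(z)=\frac1z+\int\{k(x)-1_{(-\infty,0)}(x)\}\,e^{zx}\,dx,$$

in which the integrand has compact support. Then $F(z)=\int ke^{zx}\,dx$ for $\operatorname{Re}z>0$, and $F(z)=-\int(1-k)e^{zx}\,dx$ for $\operatorname{Re}z<0$. Plancherel's theorem and the spectral representation of $G_0$ give

$$q(R)=\frac1{2\pi}\int|F(\tfrac\theta2+i\omega)|^2\,d\omega+\frac1\theta\int|F(-\tfrac\gamma2+i\omega)|^2p_\theta(\omega)\,d\omega=Q\int|Fw|^2e^{-2U}\,d\mu .$$

The function $Fw$ is bounded and holomorphic on the closed strip, and it equals $1/c=e^{U(0)}$ at 0. By Jensen's inequality and the subharmonicity of $\log|Fw|$,

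$$\log\frac{q(R)}Q\ge2\int\big(\log|Fw|-U\big)\,d\mu\ge2\big\{\log|(Fw)(0)|-U(0)\big\}=0 .\qquad\square$$

We shall use the van Trees inequality [Gill and Levit (1995)] in the following form. Let a real parameter have a continuously differentiable, compactly supported prior density with Fisher information $\mathcal I_0$. In a regular model with Fisher information at most $\mathcal I$, the quadratic Bayes risk is at least $1/(\mathcal I+\mathcal I_0)$. The models to which we apply it are Gaussian shifts, and linear families of densities which are bounded below wherever they vary.

LEMMA 4. *Fix $M>0$ and $0<\varepsilon<\frac12$. Let $I$ have length at most $L$, and put $m=(1-2\varepsilon)M/L$. There is a prior on the ball $\{G\in L_2(I):\|G\|^2\le M\}$ with the following property.*

*Consider any experiment indexed by this ball which is regular along line segments, with Fisher information at most $n\int e^{-x}\psi^2$ in each direction $\psi$. Then the Bayes risk for estimating $T$ is at least $(1-o(1))V_n$, with $V_n$ as in Lemma 3. The $o(1)$ term tends to 0 as $L\to\infty$, uniformly in $n$, $I$ and the experiment.*

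PROOF. Let $\Pi$ be the law of $G=m^{1/2}G_01_I$. Under $\Pi$,

$$E\|G\|^2\le(1-2\varepsilon)M,\qquad\operatorname{var}\|G\|^2\le2m^2L\int r^2=O(1/L).$$

Choose a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[0,(1-\varepsilon)M]$ and to 0 on $[M,\infty)$. Our prior has density $\chi(\|G\|^2)^2/z_L$ with respect to $\Pi$, where $z_L$ is the normalizing constant. By Chebyshev's inequality, $z_L\to1$.

Let $\zeta$ be a linear functional of $G$ which is standard normal under $\Pi$, and put $\psi=E_\Pi(\zeta G)$. Then $G=G_\perp+\zeta\psi$, where $G_\perp$ is independent of $\zeta$ under $\Pi$. The covariance operator of $G$ has norm at most $m\int|r|$, so $\|\psi\|^2=O(1/L)$.

Under our prior, the conditional density of $\zeta$ given $G_\perp$ is smooth and compactly supported. Its score is $-\zeta+4\chi'\langle G,\psi\rangle/\chi$. Its Fisher information, averaged over $G_\perp$, is therefore

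$$z_L^{-1}E_\Pi\big(\zeta\chi-4\chi'\langle G,\psi\rangle\big)^2\le z_L^{-1}\big(1+4\|\chi'\|_\infty M^{1/2}\|\psi\|\big)^2=1+o(1),$$

uniformly in $\zeta$. Apply the van Trees inequality given $G_\perp$, and then Jensen's inequality. The Bayes risk is at least

$$\frac{(T\psi)^2}{1+o(1)+n\int e^{-x}\psi^2}.$$

Finally, expand $G$ under $\Pi$ in independent standard normal coordinates. In the model (5) their posterior precision is the identity plus the information operator. Hence

$$V_n=\sup_\zeta\frac{(T\psi)^2}{1+n\int e^{-x}\psi^2},$$

and the lemma follows. □

PROOF OF THEOREM 1. Multiplying $T$ by a constant, we may take $\lambda=1$. Part (ii) is (8) with $m=M/L$, since $\gamma+\theta=1$.

*The exact case.* Write $R_0$ for $R$ when $\nu=\nu_0$. In (5), observing $M^{1/2}G(\cdot-s)$ at sample size $n$ is equivalent to observing $G$ at sample size $nMe^{-s}$. This change of parameter multiplies $T$ by $M^{1/2}e^{-\gamma s/2}$ and $\mathcal E$ by $M$. As in Theorem 1 of Low (1992), it follows that

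$$R_0(N,L,M)=M^\theta\rho_\theta(L), \tag{14}$$

where $\rho_\theta(L)$ does not depend on $N$ or $M$. The linear minimax estimators show that $\rho_\theta(L)\le1$.

Apply Lemma 4 with $I=(\log mN,\ \log mN+L)$. As $n$ runs over $[N,Ne^L]$, the variable $\tau=\log mn$ runs over $I$. By Lemma 3, the average of $n^\gamma V_n$ is at least $v(m)(1-O(1/L))$. Hence

$$R_0(N,L,M)\ge(1-o(1))\,v\big((1-2\varepsilon)M/L\big).$$

Since $\varepsilon$ is arbitrary, this and part (ii) give

$$\rho_\theta(L)\sim(C_\theta/L)^\theta,\qquad L\to\infty. \tag{15}$$

*The general case.* Fix $\varepsilon>0$ and let $A_j=(e^{j\varepsilon},e^{(j+1)\varepsilon}]$. By (4), there is $j_0$ such that

$$e^{-\varepsilon}\le\nu(A_j)/\nu_0(A_j)\le e^\varepsilon,\qquad j\ge j_0 .$$

Put $A_*=[0,e^{j_0\varepsilon}]$. Let $(\nu_1,\nu_2)$ be either $(\nu,\nu_0)$ or $(\nu_0,\nu)$.

Given $g$ with $\int ag^2\,d\nu_1\le M$, put $\sigma_j=\int_{A_j}g\,d\nu_1$. Let $\tilde g$ equal $\sigma_j/\nu_2(A_j)$ on $A_j$ for $j\ge j_0$, and 0 on $A_*$. By the Cauchy–Schwarz inequality,

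$$\int a\tilde g^2\,d\nu_2\le e^{2\varepsilon}\sum_{j\ge j_0}\frac{e^{j\varepsilon}\sigma_j^2}{\nu_1(A_j)}\le e^{2\varepsilon}M .$$

In the $\nu_1$ problem we observe the independent variables $Y(A_j)\sim N(\sigma_j,\nu_1(A_j)/n)$. Add independent noise to raise their variances to $e^\varepsilon\nu_2(A_j)/n$. The resulting variables are distributed as the block totals in the $\nu_2$ problem, with parameter $\tilde g$ and sample size $e^{-\varepsilon}n$. These totals are sufficient for parameters which are constant on blocks and vanish on $A_*$. So a complete observation from that problem can be generated.

Apply any estimator of $\int\tilde g\,d\nu_2=\sum\sigma_j$ to this observation, and add $Y(A_*)$. The added term is independent, is unbiased for $\int_{A_*}g\,d\nu_1$, and has variance $\nu_1(A_*)/n$. Averaging over the auxiliary noise does not increase the risk, and it preserves linearity. Thus

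$$R_{\nu_1}(N,L,M)\le e^{\gamma\varepsilon}R_{\nu_2}(e^{-\varepsilon}N,L,e^{2\varepsilon}M)+\nu_1(A_*)\,N^{-\theta}\min\{1,(\theta L)^{-1}\}.$$

Use this in both directions together with (14). For a constant $C(\varepsilon)$ we obtain

$$e^{-2\varepsilon}M^\theta\rho_\theta(L)-\frac{C(\varepsilon)N^{-\theta}}{1+L}\ \le\ R(N,L,M)\ \le\ e^{2\varepsilon}M^\theta\rho_\theta(L)+\frac{C(\varepsilon)N^{-\theta}}{1+L}.$$

Letting $N\to\infty$ and then $\varepsilon\to0$ proves (iii). Since $1/L=o(L^{-\theta})$, the same bounds and (15) prove the formula in (i). Transferring the linear estimators of part (ii) in this way proves the last assertion of (i). □

PROOF OF THEOREM 2. Write $v=v(m)$.

(i) We have $\int_{-\infty}^XG^2\le(m+o(1))X$ as $X\to\infty$. Write $G=G_1+G_2$, where $G_1=G\,1_{(-\infty,(1+\varepsilon)L]}$.

By (8), the contribution of $G_1$ to the bias has normalized mean square at most $\theta v(1+\varepsilon+o(1))$ under $\bar E_f^L$. Since $K$ is bounded and $\int_j^{j+1}G^2=O(j)$,

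$$\sup_{\tau\le L+\log m}|BG_2(\tau)|=O\big(L^{1/2}e^{-\gamma\varepsilon L/2}\big)\to0 .$$

Adding the variance $\gamma v$ and letting $\varepsilon\to0$ gives (10).

(ii) Because $r(x)\to0$, the process $G_0$ is ergodic. Hence $\mathcal P(f)=m$ almost surely.

Let $\delta_n^\circ$ be the posterior mean of $Tf$ under $\Pi_m$, and put $v_n=n^\gamma V_n$. The choice $k=1_{(-\infty,0)}$ in the proof of Lemma 3 shows that $v_n$ is bounded. Lemma 3 gives $\liminf v_n\ge v$. The proof of (i), with expectations taken under $\Pi_m$, shows that the logarithmic average of $v_n$ has upper limit at most $v$. Therefore

$$\frac1L\int_1^{e^L}|v_n-v|\,\frac{dn}n\to0. \tag{16}$$

Draw $f$ from $\Pi_m$. Realize the observations $Y^n$ for all $n$ on one space by setting $nY^n=nf+\mathcal W_n$, where $\mathcal W$ is an independent cylindrical Brownian motion in $n$. Let $\mathcal F_n$ be generated by $Y^s$, $s\le n$. Then $Y^n$ is sufficient for $\mathcal F_n$. Consequently

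$$Z_n=n^{\gamma/2}(\delta_n^\circ-Tf)$$

is $N(0,v_n)$ and is independent of $\mathcal F_n$. The variable $D_n=n^{\gamma/2}(\delta_n-\delta_n^\circ)$ is $\mathcal F_n$-measurable.

Let $\phi$ and $\eta$ be continuous on $[-\infty,\infty]$, with $\phi$ Lipschitz on $R$. Put

$$\Xi_n=\{\phi(Z_n)-E\phi(Z_n)\}\,\eta(D_n).$$

For $s<n$,

$$Z_s=s^{\gamma/2}(\delta_s^\circ-\delta_n^\circ)+(s/n)^{\gamma/2}Z_n .$$

If we drop the last term, $\Xi_s$ becomes $\mathcal F_n$-measurable and hence orthogonal to $\Xi_n$. Doing so changes $\Xi_s$ by at most $C(s/n)^{\gamma/2}|Z_n|$. Thus $|E\,\Xi_s\Xi_n|\le C(s/n)^{\gamma/2}$, and

$$E\Big(\frac1L\int_1^{e^L}\Xi_n\,\frac{dn}n\Big)^2=O(1/L).$$

The average therefore tends to 0 almost surely along $L=j^2$. Since $\Xi_n$ is bounded, it does so along all $L$.

Now take conditional expectations given $f$, using bounded convergence, and apply (16). For $\Pi_m$-almost every $f$,

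$$\bar E_f^L\,\phi(Z_n)\eta(D_n)-E\phi(v^{1/2}Z)\;\bar E_f^L\,\eta(D_n)\to0 .$$

Let $\phi$ and $\eta$ range over countable dense sets. Outside a single null set, every limit point of the law of $(Z_n,D_n)$ under $\bar P_f^L$ is then a product $N(0,v)\otimes\Gamma$. Since $n^{\gamma/2}(\delta_n-Tf)=Z_n+D_n$, this proves (ii). We enlarge the null set so that the same conclusion holds for $\delta^m$ and so that $\mathcal P(f)=m$ outside it.

(iii) If (10) holds at such an $f$, lower semicontinuity gives $v+\int y^2\,\Gamma(dy)\le v$ for every limit point. So $\Gamma$ is concentrated at 0, and $D_n\to0$ in probability. By (i), the same applies to $\delta^m$. Both assertions follow. □

PROOF OF THEOREM 3. Put $L=\log N$. We use Example 1 with $k=1$ and $j=0$. There $H$ consists of the even functions, $a=\xi^2$ and $v(m)=(\pi m/2)^{1/2}$.

*Upper bound.* For $f\in\mathbf D(M)$, integration by parts gives

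$$\int f'f_0'=\frac83a_0^2f(0)-\frac89a_0^3\int_{\{f_0>0\}}f\ \ge\ \frac83a_0^2f(0)-\frac89a_0^3 .$$

Since $\int f_0'^2=16a_0^3/9=M/4$ and $16a_0^3/3=M_0$, it follows that

$$\mathcal E(f-f_0)\le M_0\Big(2-\frac{f(0)}{a_0}\Big). \tag{17}$$

In particular $f(0)\le2a_0$. By translation, $f\le2a_0$ everywhere. Also $|f(t)-f(0)|\le(M|t|)^{1/2}$.

Take the estimators (11), with $m=M_0/L$ and $v=v(m)$. By Jensen's inequality, the sum in Theorem 3 is at most

$$\int_0^Ns^{-1/2}E_f\big(\hat\delta_s-f(0)\big)^2\,ds .$$

The bias of $\hat\delta_s$ is $b_{s/a_0}(f-f_0)$. By (8) and (17), its contribution is at most

$$\tfrac12a_0^{1/2}\,vL\,\Big(2-\frac{f(0)}{a_0}\Big). \tag{18}$$

The variance of $\hat\delta_s$ is at most $\int\kappa_s^2f/\max(s,1)$, and (8) gives $\int\kappa_s^2=\frac12v\,(s/a_0)^{1/2}$. The kernel $\kappa_s$ is a dilation of a fixed square integrable function, with bandwidth $(a_0/ms)^{1/2}$. This bandwidth tends to 0 uniformly for $s\ge L^2$. The bounds on $f$ above therefore give

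$$\int\kappa_s^2f=(f(0)+o(1))\int\kappa_s^2,$$

uniformly over $\mathbf D(M)$ and $s\ge L^2$. The variance over the range $s<L^2$ contributes $O(v\log L)$. So the total contribution of the variance is at most

$$\tfrac12a_0^{1/2}\,vL\,\Big(\frac{f(0)}{a_0}+o(1)\Big). \tag{19}$$

The terms in $f(0)$ cancel when (18) and (19) are added. The sum is $(1+o(1))\,a_0^{1/2}vL=(1+o(1))(\pi a_0M_0L/2)^{1/2}$.

*Lower bound.* Fix $0<\varepsilon<\frac13$, and choose an open interval $A$ around 0 on which $f_0\ge(1-\varepsilon)a_0$. Let $\eta$ and $\eta_1$ be smooth nonnegative functions supported in $A$, with

$$\eta\le1,\qquad\eta(0)=1,\qquad\eta_1(0)=0,\qquad\int\eta_1=1 .$$

Put $M_1=(1-\varepsilon)M_0$ and $I=(\log L,L)$. For $G\in L_2(I)$ with $\|G\|^2\le M_1$, let $h$ be the corresponding even function, and define

$$f_h=f_0+\eta h-\eta_1\int\eta h .$$

Then $\int f_h=1$ and $f_h(0)=a_0+h(0)$. Uniformly over these $G$,

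$$\|h'\|^2\le M_1,\qquad\|h\|^2\le M_1/L,\qquad\|h\|_\infty^2\le\|h\|\,\|h'\|\to0 .$$

Thus for large $L$ the function $f_h$ is a density, and $f_h\ge(1-2\varepsilon)a_0$ on $A$.

Because $f_0''$ is a finite measure, $\int f_0'(f_h-f_0)'=O(\|f_h-f_0\|_\infty)=o(1)$. Also $\|(f_h-f_0)'\|\le\|h'\|+O(\|h\|)$. Hence

$$\int f_h'^2\le M/4+M_1+o(1),$$

and $f_h\in\mathbf D(M)$ for large $L$.

Let $\psi\in L_2(I)$ correspond to the even function $h_\psi$. The Fourier transform of $h_\psi$ vanishes for $\xi^2<L$, so $\int\eta h_\psi=o(\|h_\psi\|)$ uniformly in $\psi$. For large $L$, the Fisher information of $n$ observations in the direction $\psi$ is therefore

$$n\int\frac{\big(\eta h_\psi-\eta_1\int\eta h_\psi\big)^2}{f_h}\ \le\ n'\|h_\psi\|^2=n'\int e^{-x}\psi^2,\qquad n'=\frac n{(1-3\varepsilon)a_0}.$$

Apply Lemma 4 with radius $M_1$ and $m=(1-2\varepsilon)M_1/L$. For $L^3\le n\le N$, the point $\tau=\log mn'$ lies in $I$, at distance at least $\log L-O(1)$ from both ends. By Lemmas 3 and 4, the Bayes risk for $f_h(0)$ under one and the same prior is at least $(1-o(1))\,v(m)\,n'^{-1/2}$, uniformly over these $n$.

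Multiply by $n^{-1/2}$ and sum. The minimax value is at least

$$(1-o(1))\Big\{(1-\varepsilon)(1-2\varepsilon)(1-3\varepsilon)\,\frac{\pi a_0M_0L}{2}\Big\}^{1/2}.$$

Let $\varepsilon\to0$. Since $a_0M_0=3^{5/3}M^{4/3}/16$, the theorem follows. □

## REFERENCES

BARRON, A. and HENGARTNER, N. (1998). Information theory and superefficiency. *Ann. Statist.* **26** 1800–1825.

BELITSER, E. N. and LEVIT, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

BROWN, L. D., LOW, M. G. and ZHAO, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

CAI, T. T. and LOW, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: Superefficiency and adaptation. *Ann. Statist.* **33** 184–213.

CARVALHO CORSO, T. (2024). A generalized three lines lemma in Hardy-like spaces. Preprint.

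CARVALHO CORSO, T. and RIED, T. (2024). On a variational problem related to the Cwikel–Lieb–Rozenblum and Lieb–Thirring inequalities. arXiv:2403.04347.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

DONOHO, D. L. and LOW, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* **20** 944–970.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

HÁJEK, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **14** 323–330.

HÖRMANDER, L. (1968). The spectral function of an elliptic operator. *Acta Math.* **121** 193–218.

IBRAGIMOV, I. A. and KHAS'MINSKII, R. Z. (1984). On nonparametric estimation of values of a linear functional in Gaussian white noise. *Theory Probab. Appl.* **29** 19–32. (In Russian.)

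LACEY, M. T. and PHILIPP, W. (1990). A note on the almost sure central limit theorem. *Statist. Probab. Lett.* **9** 201–205.

LE CAM, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1** 277–330.

LEPSKI, O. V. and SPOKOINY, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25** 2512–2546.

LI, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. *Ann. Statist.* **10** 937–942.

LOW, M. G. (1992). Renormalization and white noise approximation for nonparametric functional estimation problems. *Ann. Statist.* **20** 545–554.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

SACKS, J. and STRAWDERMAN, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III* (S. S. Gupta and J. O. Berger, eds.) **2** 287–304. Academic, New York.

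TSYBAKOV, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.

WAHBA, G. (1975). Optimal convergence properties of variable knot, kernel and orthogonal series methods for density estimation. *Ann. Statist.* **3** 15–29.

YOUNG, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
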